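# Beating the oracle estimator of a large covariance matrix by holdout cross-validation, for independent noise of tail index between two and four

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual benchmark for large covariance estimation is the oracle estimator, which keeps the sample eigenvectors and chooses the eigenvalues with knowledge of the population matrix $\Sigma$. We show that heavy tails make it possible to do strictly better in polynomial time. We consider observations $x=A\xi$, where $\xi$ has i.i.d. standardized entries with power-law tails of index $2<\nu<4$. The spectrum of $\Sigma=AA^T$ is bounded away from $0$ and $\infty$, and its variance is bounded away from $0$. For every limiting ratio $q\in(0,\infty)$ of dimension to sample size, we construct a rotation-equivariant correction of the holdout estimator whose expected normalized Frobenius error is asymptotically below that of the oracle by a positive constant. For Student entries with known $\nu$, we also find the minimax error to first order as $q\to0$, and attain it in polynomial time. It equals $1-3/(\nu^2+\nu-3)$ times the error of the sample covariance of Gaussian data. The factor is $2/3$ when $\nu=3$.

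## 1 Introduction

When the dimension $n$ is comparable to the number of observations $t$, the sample covariance matrix has to be cleaned. The standard methods keep its eigenvectors and modify its eigenvalues. The best possible modification, which requires knowing the population matrix $\Sigma$, is called the oracle estimator. Ledoit and Péché [1] found its high-dimensional limit for noise with independent entries and twelve moments. Much of the later literature is devoted to approaching it [2, 3, 4, 5]. For Gaussian data and an inverse Wishart population, the limiting oracle error is also the Bayes error, so it cannot be improved [6].

Cross-validation gives a simple route to this benchmark. Lam [7] analyzed the holdout estimator under twenty moments. Lamrani, Bongiorno and Potters [8] computed its expected error for Gaussian data. Lamrani, Collins and Bouchaud [9] extended the computation to rotationally invariant noise, with the aim of reaching distributions that violate the moment assumptions of [1, 7]. Their error formula contains the fourth moment of the noise and diverges with it. Yet a tail index close to three is commonly reported for stock returns [10]. This raises the question of how well cross-validation can do without a fourth moment, and whether the oracle remains the right target.

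We study the independent-entry model of [1, 7], with tail index $2<\nu<4$ and a well-conditioned $\Sigma$. Theorem 1 shows that, if the variance of the spectrum of $\Sigma$ stays bounded below, a corrected holdout estimator strictly beats the oracle at **every** ratio $q=\lim n/t\in(0,\infty)$. This includes the case of far fewer observations than variables. The estimator runs in polynomial time, is rotation-equivariant, and uses no structure of the eigenvectors of $\Sigma$. For Student entries and small $q$, Theorem 2 gives the optimal error to first order.

For elliptical data, it is known that one can gain by reweighting the observations [11, 12], which removes the fluctuations of their norms. In our model the norms concentrate, and the gain has another origin. About $t\rho^\nu$ observations have $|\xi_j|>1/\rho$. Their signed sum estimates the $j$-th column of $A$ with a signal-to-noise ratio of order $\rho^{\nu/2-1}$. On held-out data, this estimate can therefore detect values of $|\xi_j|$ above $\rho^{1-\nu/2}$. The new threshold is lower than the old one exactly when $\nu<4$. After $O(\log\log n)$ splits it is of constant order, and the resulting detectors carry information about the part of $\Sigma$ that is off-diagonal in the sample eigenbasis.

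Learning the columns of $A$ is the problem of independent component analysis. For sources with more than eight moments, Auddy and Yuan [13] show that a large multiple of $n$ observations suffices in exponential time, while low-degree polynomial algorithms need about $n^2$. The heavy-tailed algorithm of Anderson, Goyal, Nandi and Rademacher [14] has a polynomial sample bound. Here we need an efficient procedure that works with an arbitrarily small multiple of $n$ observations.

Several ingredients are borrowed. Starting from observations that share a large coefficient comes from dictionary learning [15]. We also use the median of means [16], and unbiased estimates of powers of $\Sigma$ in the spirit of [17]. Theorem 2 uses a FastICA-type iteration [18] and the one-step principle of efficient estimation [19].

Section 2 introduces the model and the probabilistic tools. Section 3 constructs the estimator and proves Theorem 1. Section 4 treats inverse Wishart populations and Student noise. Two computations are placed in the Appendix.

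## 2 Definitions

### 2.1 Large covariance matrix cleaning

We write $\tau=n^{-1}\mathrm{Tr}$ and $\|B\|=n^{-1/2}\|B\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. The operator and Schatten-4 norms are $\|\cdot\|_{op}$ and $\|\cdot\|_4$. For vectors, $|\cdot|$ is the Euclidean norm, $|\cdot|_r$ is the $\ell^r$ norm, and $u_{-j}=u-u_je_j$.

**Assumption 1.** Fix $\nu\in(2,4)$ and $\kappa>1$.

- **(H1)** The observations $x_1,\dots,x_t$ are independent copies of $x=A\xi$. The entries of $\xi\in\mathbb R^n$ are independent copies of a fixed variable $\zeta$ with mean $0$, variance $1$, and
$$\kappa^{-1}y^{-\nu}\le \mathbb P(|\zeta|>y)\le\kappa y^{-\nu},\qquad y\ge1 .$$
- **(H2)** $A$ is a deterministic $n\times n$ matrix, and the eigenvalues of $\Sigma=AA^T$ lie in $[1/\kappa,\kappa]$.
- **(H3)** $n/t\to q\in(0,\infty)$.

These hypotheses hold throughout. Unless stated otherwise, $c,C>0$ depend only on $\nu,\kappa$, and $o(1)$ is uniform in $A$. A *fold* is a set of observations not used earlier in a construction. An estimator is *rotation-equivariant* if replacing every $x_k$ by $Ox_k$, with $O$ orthogonal, turns $\Xi$ into $O\Xi O^T$.

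**Definition 1 (oracle estimator).** If a symmetric matrix $S$ has spectral projections $P_\lambda$, put
$$\Xi^O(S,B)=\sum_\lambda\frac{\mathrm{Tr}(P_\lambda B)}{\mathrm{Tr}P_\lambda}P_\lambda .$$
The oracle estimator is $\Xi^O=\Xi^O(E,\Sigma)$, where $E=t^{-1}\sum_kx_kx_k^T$.

It is the orthogonal projection of $\Sigma$ onto the functions of $E$. For a simple spectrum with eigenvectors $V$, it equals $V\mathrm{Diag}(V^T\Sigma V)V^T$.

**Definition 2 (holdout estimator).** Let $t_{out}=\lceil\sqrt n\rceil$ and $t_{in}=t-t_{out}$. Let $E_{in}$ and $E_{out}$ be the sample covariances of the first $t_{in}$ and the last $t_{out}$ observations. The holdout estimator $\Xi^H$ is $\Xi^O(E_{in},E_{out})$ with its eigenvalues capped at $\kappa$.

The cap keeps the expected error finite. The following is proved in Appendix A.2.

**Proposition 1.** $\mathbb E\|\Xi^H-\Sigma\|^2\le\mathbb E\|\Xi^O-\Sigma\|^2+o(1)$.

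### 2.2 Estimates for heavy-tailed noise

We fix the exponents
$$\alpha=\frac12-\frac1\nu,\qquad \mu=1+\frac\nu2,\qquad \sigma=2\nu-2,\qquad \delta=\min\Big\{\frac{4-\nu}{40},\frac{(\nu-2)^2}{16}\Big\}.$$
Note that $0<\alpha<1/4$ and $2<\mu<\nu<\sigma$.

**Lemma 1.**

(i) For $r\ge1$, $\ \mathbb P(|u\cdot\xi|\ge1/2)\le C_r(|u|_\nu^\nu+|u|^{2r})$. In particular, $\mathbb P(|u\cdot\xi|\ge y)\le C(|u|/y)^\nu$.

(ii) For symmetric $B$ and $y>0$, $\ \mathbb P\big(|\xi^TB\xi/n-\tau(B)|>y\|B\|\big)\le Cn^{-\alpha\nu}y^{-\nu/2}$.

(iii) If a random variable $0\le W\le1$ has mean at most $a$, then
$$\mathbb E[W|u\cdot\xi|^k]\le Ca^{1-k/\nu}|u|^k\quad(k=1,2),\qquad \|\mathbb E[W\xi\xi^T]\|\le a+Ca^{1-2/\nu}n^{-2\alpha}.$$

*Proof.* For independent centered $X_i$ of total variance $s^2$, the Fuk–Nagaev inequality [20] states that
$$\mathbb P\Big(\Big|\sum X_i\Big|\ge y\Big)\le\sum\mathbb P(|X_i|\ge y/r)+2(ers^2/y^2)^r.$$
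This gives the first bound in (i). The second follows by scaling, with $r=\nu/2$.

For (ii), assume $\|B\|=1$. Truncate the terms $B_{ii}(\xi_i^2-1)/n$ at $y$, and put $S=\sum_i(|B_{ii}|/ny)^{\nu/2}\le n^{-\alpha\nu}y^{-\nu/2}$. Some term is truncated with probability at most $CS$. Since $1<\nu/2<2$, the truncated sum has mean $O(yS)$ and variance $O(y^2S)$. Chebyshev's inequality handles the diagonal part. The off-diagonal part has variance at most $2/n\le2n^{-4\alpha}$, so it exceeds $y/2$ with probability at most $\min\{1,8(n^{-2\alpha}/y)^2\}\le C(n^{-2\alpha}/y)^{\nu/2}$.

For (iii), if $X\ge0$ and $\mathbb P(X>y)\le(s/y)^\beta$ with $\beta>1$, then
$$\mathbb E[WX]\le\int_0^\infty\min\{a,(s/y)^\beta\}\,dy= C_\beta\, s\,a^{1-1/\beta}.$$
Apply this to (i). Apply it also to (ii), and take the supremum over $\|B\|=1$. ∎

By (i), the moments of $u\cdot\xi$ of any order below $\nu$ are bounded uniformly over unit vectors $u$. The law of large numbers therefore holds uniformly:
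$$\sup_{|u|=|v|=1}\mathbb E|u^T(E_{out}-\Sigma)v|\to0. \tag{1}$$

We use the threshold function $f(y)=\mathrm{sgn}(y)\min\{(|y|-1)_+,1\}$, and put $\varrho(u)=|u|_\nu^\nu+|u|^{8/\delta}$.

**Lemma 2.** Let $|u|\le1/10$ and $b=\mathbb E[f(u\cdot\xi)\xi]$. For every $j$,
$$c|u_j|^\nu\le\mathbb E|f(u\cdot\xi)|\le\mathbb P(|u\cdot\xi|\ge1/2)\le C\varrho(u),$$
$$|b_j|\ge c|u_j|^{\nu-1},\qquad |b_{-j}|\le C\big(|u_{-j}|_\sigma^{\nu-1}+\varrho(u)|u|\big).$$

*Proof.* Fix $i$. Put $Y=u_{-i}\cdot\xi$ and $g(y)=\mathbb Ef(Y+y)-\mathbb Ef(Y)$. Then $b_i=\mathbb E[\zeta g(u_i\zeta)]$, the function $g$ is nondecreasing, and $g(0)=0$.

Since $\mathbb P(|Y|\le1)\ge0.99$, both $|g(y)|$ and $\mathbb E|f(Y+y)|$ are at least $0.99$ for $|y|\ge3$. This gives the two lower bounds.

For $|y|\le1/2$ we have $|g(y)|\le|y|\,\mathbb P(|Y|\ge1/2)$, and always $|g|\le2$. Lemma 1(i) then gives $|b_i|\le C(|u_i|^{\nu-1}+\varrho(u)|u_i|)$. Sum the squares over $i\ne j$. The remaining upper bound is Lemma 1(i). ∎

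**Lemma 3.** Let $X=X_1+\dots+X_m$ be a sum of i.i.d. centered symmetric matrices with $\|X_1\|_{op}\le R$ and $m\|\mathbb EX_1^2\|_{op}\le v$. For every deterministic $B$,
$$\mathbb E\|XB\|_4^4\le(R^2v+3v^2)\|B\|_4^4 .$$

*Proof.* With $S=BB^T$, we have $\|XB\|_4^4=\mathrm{Tr}(X^2SX^2S)\le\mathrm{Tr}(X^4S^2)$. It suffices to bound $\|\mathbb EX^4\|_{op}$. The terms $X_k^4$ contribute at most $R^2v$. The terms $X_k^2X_l^2$ and $X_kX_l^2X_k$ contribute at most $v^2$ each. So do the crossing terms, because
$$2|y^TX_kX_lX_kX_ly|\le|X_lX_ky|^2+|X_kX_ly|^2 .$$
All other terms have mean zero. ∎

Let $\chi(x)=\mathbf 1\{|x|^2\le2\kappa n\}$. The *truncated covariance* of a fold is the average of $\chi(x)xx^T$ over it. By Lemma 1, $\mathbb P(\chi=0)\to0$, and $\tilde\Sigma=\mathbb E[\chi xx^T]$ satisfies $\|\tilde\Sigma-\Sigma\|_{op}\to0$.

The next lemma replaces whitening, which is unavailable with fewer than $n$ observations.

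**Lemma 4.** For $\varepsilon\in(0,1)$ there is an integer $d$ with the following property. From $d$ folds of size $m\le n$, one can compute a matrix $M$ such that $K=A^TMA$ satisfies $\|\mathbb EK-\mathbb 1\|_{op}\le\varepsilon$ for large $n$. Moreover, with $\Lambda=C_\varepsilon(n/m)^{4d}$ and for all deterministic $B$ and $b$,
$$\mathbb E\|KB\|_4^4+\mathbb E\|K^TB\|_4^4\le\Lambda\|B\|_4^4,\qquad \mathbb E|(K-\mathbb EK)b|_\mu^\mu\le\Lambda n^{-\delta}|b|^\mu .$$

*Proof.* Choose $d$ with $(1-\kappa^{-2})^{d}\le\varepsilon/2$. Let $E_1,\dots,E_d$ be the truncated covariances of the folds, and set
$$U_l=\mathbb 1-E_l/\kappa,\qquad M=\kappa^{-1}\sum_{i=0}^dU_1\cdots U_i .$$
Then $\mathbb EK=\mathbb 1-(\mathbb 1-A^TA/\kappa)^{d+1}+o(1)$ in operator norm. Lemma 3 applies to $E_l-\tilde\Sigma$ with $R,v\le Cn/m$. Applying it to one factor at a time gives the Schatten bounds.

For the last bound, write
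$$U_1\cdots U_i-(\mathbb EU_1)^i=\sum_{l\le i}(\mathbb EU_1)^{l-1}(U_l-\mathbb EU_l)\,U_{l+1}\cdots U_i.$$
The vector $U_{l+1}\cdots U_iAb$ is independent of $U_l$, and its fourth moment has just been bounded. It remains to estimate $L(E_l-\tilde\Sigma)y$ for a unit vector $y$ and a deterministic $L$ with $\|L\|_{op}\le C$.

Put $v_i=m^{-1}\mathbb E[\chi\,(Lx)_i^2(y\cdot x)^2]$. The truncation and the bound on $\mu$-th moments give $\sum_iv_i\le Cn/m$ and $\max_iv_i\le Cn^{2-\mu/2}/m$. By Rosenthal's inequality,
$$\mathbb E|L(E_l-\tilde\Sigma)y|_\mu^\mu\le C\sum_iv_i^{\mu/2}+Cm^{1-\mu}\,\mathbb E[\chi|Lx|^\mu|y\cdot x|^\mu]\le C(n/m)^\mu n^{-(\mu/2-1)^2}.$$
Finally, $(\mu/2-1)^2\ge\delta$. ∎

## 3 Frobenius error of the corrected holdout method

### 3.1 Detecting large noise entries by repeated splits

A *feature* is a measurable function $F:\mathbb R^n\to[-1,1]$. We attach to it the quantities
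$$a=\mathbb E|F(x)|,\qquad b=\mathbb E[F(x)\xi],$$
where $x=A\xi$ is a new observation. In this subsection $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0=\varepsilon_0(\nu,\kappa)\le1/10$ is sufficiently small. The integer $d$ comes from Lemma 4.

**Definition 3.** A feature is *$(j,\rho)$-selective* if
$$\rho^{\nu+\delta}\le a\le\rho^{\nu-\delta},\qquad |b_j|\ge\frac{a^{1-1/\nu}}{\log(1/\rho)},\qquad |b_{-j}|\le\varepsilon|b_j| .$$

The first features are built from single observations, called *seeds*. Put $\rho_0=n^{-\alpha/(1-\delta)}$.

**Lemma 5.** Fix $\theta\in(0,1]$, and compute $M$ from $d$ folds of size $\lfloor\theta n/2d\rfloor$. For an independent seed $x^\circ=A\xi^\circ$, let
$$F(x)=f(\rho_0n^{-1/\nu}x^TMx^\circ).$$
For every $j$ and large $n$, the following holds with probability at least $1-\varepsilon/2$ over $M$: the probability over $x^\circ$ that $F$ is $(j,\rho_0)$-selective is at least $c_{\varepsilon,\theta}/n$.

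*Proof.* The constants $L_i$ below may depend on $\varepsilon$ and $\theta$. By Lemma 4 and Markov's inequality, with probability at least $1-\varepsilon/2$,
$$\sum_i|K^Te_i|^4\le L_0n,\qquad|Ke_j|\le L_0,\qquad|Ke_j-e_j|_\mu\le2\varepsilon .$$
Fix such a $K$ and put $y=K\xi^\circ_{-j}$. Lemma 1(i) gives $\sum_i\mathbb P(|y_i|>s)\le C_{L_0}ns^{-\nu}$. Truncate the entries of $y$ at a large multiple of $n^{1/\nu}$ and apply Markov's inequality. With probability at least $1/2$,
$$|y|^2\le L_1n,\qquad|y|_\nu^\nu\le L_1n\log n,\qquad|y|_\sigma\le L_1n^{1/\nu}.$$
Independently, for $L_2$ large enough, the event $L_1/\varepsilon\le n^{-1/\nu}|\xi_j^\circ|\le L_2$ has probability at least $c_{\varepsilon,\theta}/n$.

On these two events, put $u=\rho_0n^{-1/\nu}K\xi^\circ$ and $\lambda=\rho_0n^{-1/\nu}|\xi_j^\circ|$, which is of order $\rho_0$. Then $F(x)=f(u\cdot\xi)$, and
$$|u_j|\ge\lambda/2,\qquad|u_{-j}|_\sigma\le3\varepsilon\lambda,\qquad|u|\le L_3\rho_0^\delta,\qquad\varrho(u)\le L_3\rho_0^\nu\log n .$$
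Lemma 2 gives the first two conditions of Definition 3 for large $n$. It also gives $|b_{-j}|/|b_j|\le C\varepsilon^{\nu-1}+o(1)$. This is at most $\varepsilon$, because $\nu>2$ and $\varepsilon_0$ is small. ∎

We now describe the update from a level $\rho\ge\rho_0$ to the level $\rho'=\rho^{\nu/4}$. Fix an odd integer $k\ge1/\delta$, and take $d+k+1$ folds of size $m=\lceil n\rho^{\delta/4d}\rceil$. Use $d$ of them to compute a new matrix $M$. On one fold, compute the average $\hat a$ of $|F(x)|$. On each of the other $k$ folds, compute the average $h_i$ of $F(x)x$. Set
$$s=\rho'\,\hat a^{1/\nu-1},\qquad F'(x)=f\Big(s\,\operatorname*{median}_{i\le k}\,x^TMh_i\Big), \tag{2}$$
with $F'=0$ if $\hat a=0$.

**Lemma 6.** There is $\rho_\varepsilon>0$ with the following property for large $n$. If $\rho_0\le\rho\le\rho_\varepsilon$ and $F$ is $(j,\rho)$-selective, then $F'$ is $(j,\rho')$-selective with probability at least $1-C_\varepsilon\rho^\delta$.

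*Proof.* Since $\rho\ge\rho_0$, we have $n^{-\alpha}\le\rho^{1-\delta}$ and $n^{-1}\le\rho^{4-4\delta}$. Put $\Gamma=\mathbb E[F(x)^2\xi\xi^T]$. Lemma 1(iii) gives
$$|b|\le Ca^{1-1/\nu},\qquad\|\Gamma\|\le C\rho^{\nu-3\delta}.$$
We also have $1/(ma)\le\rho^{4-\nu-6\delta}\le\rho^\delta$, and $\Lambda\le C_\varepsilon\rho^{-\delta}$ in Lemma 4. Hence, outside an event of probability $C_\varepsilon\rho^\delta$,
$$|\hat a-a|\le\frac a2,\quad|Kb|\le\rho^{-\delta}|b|,\quad\|K\Gamma K^T\|\le\rho^{-\delta}\|\Gamma\|,\quad|(K-\mathbb EK)b|_\mu\le\varepsilon|b| .$$
Fix such $\hat a$ and $K$.

*The mean score.* Put $u=sKb$ and $\lambda=s|b_j|$. Then
$$\frac{c\rho'}{\log(1/\rho)}\le\lambda\le C\rho',\qquad|u-sb_je_j|_\mu\le5\varepsilon\lambda,\qquad|u|\le2\rho^{-\delta}\lambda\le\rho^\delta . \tag{3}$$
In particular, $|u_j|\ge\lambda/2$, $|u_{-j}|_\sigma\le5\varepsilon\lambda$ and $\varrho(u)\le C\lambda^\nu$.

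*The fluctuation.* By Lemma 1(ii), $\xi^TK\Gamma K^T\xi\le2n\|K\Gamma K^T\|$ outside a set of $\xi$ of probability $Cn^{-\alpha\nu}\le C\rho^{\nu-4\delta}$. Fix $\xi$ satisfying this inequality. The variables $s\,x^TMh_i$ are then independent, with mean $u\cdot\xi$ and variance at most
$$\frac{s^2}{m}\,\xi^TK\Gamma K^T\xi\le C\rho^{\nu/2-(2\nu-2)-2\delta}\cdot\rho^{-\delta}\cdot\rho^{\nu-4\delta}=C\rho^{2-\nu/2-7\delta}\le C\rho^{13\delta}.$$
Each deviates from its mean by more than $\rho^\delta$ with probability at most $\rho^{10\delta}$. Their median does so with probability at most $2^k\rho^{5k\delta}\le C\rho^5$.

Let $\mathcal B$ be the set of $\xi$ for which the argument of $f$ in (2) differs from $u\cdot\xi$ by more than $\rho^\delta$. By Fubini's theorem and Markov's inequality, with probability at least $1-C\rho^\delta$ over the last $k$ folds,
$$\mathbb P_\xi(\mathcal B)\le\rho^{\nu-5\delta}\le\rho^{2\delta}\lambda^\nu .$$
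The second inequality uses (3) and $\nu-\nu^2/4\ge20\delta$.

*The new feature.* We have
$$|F'(x)-f(u\cdot\xi)|\le\rho^\delta\,\mathbf 1\{|u\cdot\xi|\ge1/2\}+2\cdot\mathbf 1_{\mathcal B}.$$
By Lemma 1(iii), the quantities $a'$ and $b'$ attached to $F'$ differ from those of $f(u\cdot\xi)$ by at most $C\rho^\delta\lambda^\nu$ and $C\rho^\delta\lambda^{\nu-1}$ respectively. Lemma 2 now yields
$$c\lambda^\nu\le a'\le C\lambda^\nu,\qquad|b_j'|\ge c\lambda^{\nu-1},\qquad|b'_{-j}|\le C(\varepsilon^{\nu-1}+\rho^\delta)\lambda^{\nu-1}.$$
These constants do not depend on $\varepsilon$. Together with (3), the bounds imply Definition 3 at level $\rho'$, once $\varepsilon_0$ and then $\rho_\varepsilon$ are small. ∎

**Proposition 2.** For $\varepsilon\le\varepsilon_0$ and $\theta\in(0,1]$ there are $c_*,\beta>0$ with the following property. From $N$ seeds and at most $\theta n$ further observations, one can compute features $F_1,\dots,F_N$ in polynomial time. For large $n$, each index $j$ is *detected* with probability at least $(1-\varepsilon)(1-e^{-c_*N/n})$. Here "detected" means that one of the features satisfies
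$$|b_j|\ge\beta,\qquad|b_{-j}|\le\varepsilon|b_j| .$$

*Proof.* Build one feature per seed as in Lemma 5. Update all of them by (2), using the same folds, until the level exceeds a small constant $\rho_*\le\rho_\varepsilon$.

There are $O(\log\log n)$ updates. Read backwards, their levels are bounded by $\rho_*^{(4/\nu)^i}$ for $i\ge0$. For small $\rho_*$, the updates therefore use at most $\theta n/2$ observations, and the failure probabilities in Lemma 6 sum to at most $\varepsilon/2$.

Apply Lemma 6 repeatedly to the first seed whose feature is $(j,\rho_0)$-selective. The last level lies in $(\rho_*,\rho_*^{\nu/4}]$, so Definition 3 provides $\beta$. ∎

### 3.2 The corrected estimator

The construction has three parameters $\varepsilon,\eta,\omega>0$. Take five disjoint parts of the train set, each of size $N=\lfloor t_{in}/5\rfloor$. Use two of them in Proposition 2, with $\theta=\min\{1,1/(6q)\}$, to obtain $F=(F_1,\dots,F_N)^T$. Call the other three $I_0,I_1,I_2$.

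We first remove the directions in which the features are strongly correlated. Let $\hat D$ be the average of $F(x)F(x)^T$ over $I_0$, with eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$. Choose the integer $r\in[\eta e^{-2/\eta}N,\eta N]$ that minimizes $r\hat\lambda_r$. We have $\mathrm{Tr}\hat D\le N$, and for large $n$ the sum of $1/r$ over this range exceeds $1/\eta$. Therefore
$$r\hat\lambda_r\le\eta N,\qquad\hat\lambda_r\le e^{2/\eta}. \tag{4}$$
Let $\Pi$ be the projection onto the orthogonal complement of the first $r$ eigenvectors of $\hat D$. For $l=1,2$, let $\Phi_l$ be the $t_{in}\times N$ matrix whose $k$-th row is $(\Pi F(x_k))^T/\sqrt{t_{in}}$ if $k\in I_l$, and zero otherwise.

Put $Y=(x_1|\cdots|x_{t_{in}})/\sqrt{t_{in}}$. Obtain $\bar Y$ by capping the singular values of $Y$ at $L=\sqrt\kappa(2+\sqrt q)$. Let $h_i$ and $h_i'$ be the $i$-th columns of $\bar Y\Phi_1$ and $\bar Y\Phi_2$. Finally, define the double commutator
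$$\mathcal D(B)=[\bar Y\bar Y^T,[\bar Y\bar Y^T,B]] .$$

**Definition 4 (corrected holdout estimator).** With $\hat\gamma_i=h_i^T\mathcal D(E_{out})h_i'$, let
$$T=\sum_{i=1}^N\mathrm{sgn}(\hat\gamma_i)\,\mathcal D\Big(\frac{h_ih_i'^T+h_i'h_i^T}2\Big),\qquad\Xi^C=\Xi^H+\omega T .$$

Every step is rotation-equivariant and takes polynomial time. The map $\mathcal D$ is self-adjoint and vanishes on functions of $E_{in}$, so $T$ is orthogonal to $\Xi^H$. The test set decides the sign of each term.

### 3.3 Comparison with the oracle

For an $n\times t_{in}$ matrix $X$, put $Q(X)=X^T[XX^T,[XX^T,\Sigma]]X$. The quantity estimated by $\hat\gamma_i$ is
$$\gamma_i=h_i^T\mathcal D(\Sigma)h_i'=(\Phi_1^TQ(\bar Y)\Phi_2)_{ii}.$$
We compute it with a bounded approximation of the noise. Let $z$ be obtained by applying one fixed bounded function to each entry of $\xi$, chosen so that the entries of $z$ have mean $0$ and variance $1$. The $L^2$ distance $\iota$ between corresponding entries of $z$ and $\xi$ can be made arbitrarily small. Set
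$$Y^\circ=A(z_1|\cdots|z_{t_{in}})/\sqrt{t_{in}},\qquad\gamma_i^\circ=(\Phi_1^TQ(Y^\circ)\Phi_2)_{ii}.$$
The features are still evaluated on the original observations.

For bounded standardized i.i.d. entries, $\|(z_1|\cdots|z_{t_{in}})\|_{op}/\sqrt{t_{in}}$ converges in probability to $1+\sqrt q$ and has bounded moments of every order [21]. Capping singular values is the Frobenius projection onto a convex set. Hence $\|\bar Y-Y^\circ\|_F\le\|Y-Y^\circ\|_F$ whenever $\|Y^\circ\|_{op}\le L$. It follows that
$$\mathbb E\|\bar Y\bar Y^T-Y^\circ Y^{\circ T}\|_F^2+\mathbb E\|Q(\bar Y)-Q(Y^\circ)\|_F^2\le C_q\,n(\iota^2+o(1)). \tag{5}$$

Let $\mathcal F$ be generated by the train observations outside $I_1\cup I_2$. For a new observation, put $\tilde b_i=\mathbb E[(\Pi F(x))_i\,z\mid\mathcal F]$. The next lemma is proved in Appendix A.1.

**Lemma 7.** Let $\Omega=A^TA$ and
$$P=2q\big(\tau(\Sigma^2)\,\Omega^2-\tau(\Sigma^3)\,\Omega\big).$$
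There are an $\mathcal F$-measurable matrix $\bar P$ and a constant $C_0=C_0(\kappa,q)$ such that $\mathbb P(\|\bar P\|_{op}\le C_0)\to1$, $\ \max_j\mathbb E|\bar P_{jj}-P_{jj}|\to0$, and
$$\mathbb E\sum_i\Big|\mathbb E[\gamma_i^\circ\mid\mathcal F]-\frac{N^2}{t_{in}^2}\,\tilde b_i^T\bar P\,\tilde b_i\Big|=o(n).$$

**Theorem 1.** Suppose that Assumption 1 holds and that $\tau(\Sigma^2)-\tau(\Sigma)^2\ge p>0$. There are $\varepsilon,\eta,\omega,\Delta>0$, depending only on $\nu,\kappa,p,q$, such that
$$\mathbb E\|\Xi^C-\Sigma\|^2\le\mathbb E\|\Xi^O-\Sigma\|^2-\Delta+o(1).$$

*Proof.* Constants may now depend on $p$ and $q$. We choose $\varepsilon$, then $\eta$, then $\iota$, and finally $\omega$.

*Step 1: the size of the correction.* Let $D=\mathbb E[F(x)F(x)^T\mid\mathcal F]$. Since $|F|^2\le N$, we have $\mathbb E\|\hat D-D\|_F^2\le N$. By (4),
$$\mathbb E\|\Phi_l\|_4^4=\mathbb E\|\Phi_l^T\Phi_l\|_F^2\le\mathbb E\|\Pi D\Pi\|_F^2+N\le C_\eta n .$$
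For every diagonal matrix $S$ with entries in $[-1,1]$,
$$\|\Phi_1S\Phi_2^T\|_F\le\|\Phi_1\|_4\|\Phi_2\|_4 . \tag{6}$$
Since $\|\bar Y\|_{op}\le L$, this gives $\mathbb E\|T\|^2\le C_T$, with $C_T$ depending on $\eta$.

*Step 2: many useful indices are detected.* If $s_1,\dots,s_n$ are the eigenvalues of $\Sigma$, then
$$-\tau(P)=\frac q{n^2}\sum_{i,j}s_is_j(s_i-s_j)^2\ge\frac{2qp}{\kappa^2}.$$
As $\|P\|_{op}$ is bounded, there is $c_0>0$ such that $|P_{jj}|\ge2c_0$ for at least $c_0n$ indices. Take $\varepsilon=\min\{\varepsilon_0,c_0/(10C_0)\}$.

Let $\mathcal J$ be the set of detected indices with $|\bar P_{jj}|\ge c_0$. Proposition 2 and Lemma 7 give $\mathbb E|\mathcal J|\ge2c_1n$ for some $c_1>0$. Hence $\mathbb P(|\mathcal J|\ge c_1n)\ge c_1$. For a large constant $C_1$, the event
$$\mathcal G=\{|\mathcal J|\ge c_1n,\ \ \|\bar P\|_{op}\le C_0,\ \ \|\hat D-D\|_F\le C_1\sqrt n\}$$
has probability at least $c_1/2$ for large $n$. The constants $c_1$ and $C_1$ do not depend on $\eta$ or $\iota$.

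*Step 3: the projection $\Pi$ preserves them.* Work on $\mathcal G$, and put $B=\mathbb E[F(x)\xi^T\mid\mathcal F]$. Choose a detecting feature for each $j\in\mathcal J$. These features are distinct, and a subscript $\mathcal J$ will select the corresponding rows. Let $B^\circ$ keep only the entry $b_j$ in the row of $B_{\mathcal J}$ that detects $j$. Then
$$\|B_{\mathcal J}-B^\circ\|_F\le\varepsilon\|B^\circ\|_F,\qquad\|B^\circ\|_{op}\le1,\qquad\|B^\circ\|_F^2\ge\beta^2c_1n .$$
Let $R$ be the projection onto the row space of $(\mathbb 1-\Pi)B$. It has rank at most $r$, and
$$(\Pi B)_{\mathcal J}-B^\circ=(B_{\mathcal J}-B^\circ)(\mathbb 1-R)-B^\circ R+(\Pi B)_{\mathcal J}R .$$
We have $\|B^\circ R\|_F^2\le\eta N$. Bessel's inequality gives $BB^T\preceq D$, so $\|\Pi BR\|_F^2$ is at most the sum of the $r$ largest eigenvalues of $\Pi D\Pi$. By (4), this sum is at most
$$r\hat\lambda_r+\sqrt r\,\|\hat D-D\|_F\le\eta N+C_1\sqrt{\eta Nn}.$$
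Let $\tilde B$ have rows $\tilde b_i^T$. Bessel's inequality also gives $\|\tilde B-\Pi B\|_F\le\iota\sqrt N$. For small $\eta$ and $\iota$ we obtain $\|\tilde B_{\mathcal J}-B^\circ\|_F\le2\varepsilon\|B^\circ\|_F$. By the Cauchy–Schwarz inequality,
$$\sum_i|\tilde b_i^T\bar P\,\tilde b_i|\ge(c_0-5C_0\varepsilon)\|B^\circ\|_F^2\ge\tfrac12c_0\beta^2c_1n\qquad\text{on }\mathcal G .$$

*Step 4: the correction is correlated with $\Sigma$.* Step 3, Lemma 7 and Jensen's inequality give $\mathbb E\sum_i|\gamma_i^\circ|\ge3c_2n$ for large $n$, with $c_2>0$ independent of $\iota$. By (5) and (6),
$$\mathbb E\sum_i|\gamma_i-\gamma_i^\circ|\le C_\eta n(\iota+o(1)).$$
Decreasing $\iota$ if necessary, we get $\mathbb E\sum_i|\gamma_i|\ge2c_2n$.

The vectors $h_i,h_i'$ and the map $\mathcal D$ depend only on the train set, and $\sum_i|h_i||h_i'|\le L^2N$. Thus (1) gives $\mathbb E\sum_i|\hat\gamma_i-\gamma_i|=o(n)$. Since $\mathrm{sgn}(\hat\gamma)\gamma\ge|\gamma|-2|\hat\gamma-\gamma|$, for large $n$,
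$$\mathbb E\,\tau(T\Sigma)=\frac1n\,\mathbb E\sum_i\mathrm{sgn}(\hat\gamma_i)\gamma_i\ge c_2 .$$

*Step 5: the gain.* Since $\tau(T\Xi^H)=0$,
$$\mathbb E\|\Xi^C-\Sigma\|^2\le\mathbb E\|\Xi^H-\Sigma\|^2-2\omega c_2+\omega^2C_T .$$
Take $\omega=c_2/C_T$ and $\Delta=c_2^2/C_T$, and apply Proposition 1. ∎

**Remark 1.** The lower bound on the variance of the spectrum is necessary, since the oracle error is at most $\tau(\Sigma^2)-\tau(\Sigma)^2$. The estimator needs $\nu,\kappa,p,q$, but not the law of $\zeta$. It uses the individual observations and is not a function of $E$ alone.

## 4 Applications to inverse Wishart populations and Student noise

### 4.1 Inverse Wishart population

Let $\Sigma$ be inverse Wishart with parameters $(n,p)$, normalized as in [9], so that $\tau(\Sigma)\to1$ and $\tau(\Sigma^2)\to1+p$. For Gaussian data the posterior mean is a linear shrinkage with limiting error $pq/(p+q)$, and no estimator does better [6].

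**Corollary 1.** Fix $p,q>0$. Let $A=\sqrt\Sigma$, with $\Sigma$ inverse Wishart and independent of noise satisfying (H1). There is a polynomial-time rotation-equivariant estimator with
$$\limsup_{n\to\infty}\mathbb E\|\Xi-\Sigma\|^2<\frac{pq}{p+q}.$$

*Proof.* Enlarge $\kappa$ so that, with probability tending to one, (H2) holds and the spectrum has variance at least $p/2$. Let $\Xi$ be $\Xi^C$ with its eigenvalues moved into $[0,\kappa]$. On this event the projection cannot increase the error. The complementary event contributes $o(1)$, because $\tau(\Sigma^2)$ is uniformly integrable.

By Theorem 1, it suffices to bound the oracle error. Put $s=p/(p+q)$, and build $\bar Y$ and $Y^\circ$ from the full sample. The oracle does at least as well as $s\bar Y\bar Y^T+(1-s)\mathbb 1$. By (5), we may replace $\bar Y$ by $Y^\circ$ at a cost that vanishes with $\iota$. The matrix $Y^\circ Y^{\circ T}$ is unbiased, with error $q\tau(\Sigma)^2+o(1)$. The resulting error tends to $s^2q+(1-s)^2p=pq/(p+q)$. ∎

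### 4.2 Student noise

Let $\zeta$ be a Student variable with $\nu\in(2,4)$ degrees of freedom, scaled to unit variance. Its score and Fisher information are
$$\psi(y)=\frac{(\nu+1)y}{\nu-2+y^2},\qquad J=\mathbb E\psi(\zeta)^2=\mathbb E\psi'(\zeta)=\frac{\nu(\nu+1)}{(\nu-2)(\nu+3)},$$
and $\mathbb E[\zeta\psi(\zeta)]=1$. Put
$$r_\nu=\frac2{J+1}=1-\frac3{\nu^2+\nu-3}.$$

**Theorem 2.** Suppose that Assumption 1 holds with these Student entries, and that $\nu$ is known. For every $\eta>0$ there is $q_0=q_0(\nu,\kappa,\eta)>0$ such that the following hold for $q<q_0$ and large $n$.

(a) A polynomial-time rotation-equivariant estimator satisfies $\mathbb E\|\Xi-\Sigma\|^2\le(r_\nu+\eta)\,q\,\tau(\Sigma)^2$ for every $A$ obeying (H2).

(b) No estimator satisfies $\mathbb E\|\Xi-\Sigma\|^2\le(r_\nu-\eta)\,q\,\tau(\Sigma)^2$ for every such $A$.

*Proof of (a).* Constants do not depend on $q$, and $o(1)$ refers to $n\to\infty$ at fixed $q$. Put $\ell=\log(1/q)$ and $m=\lfloor t/\ell^2\rfloor$.

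Compute the truncated covariance of a fold of size $m$, move its eigenvalues into $[1/\kappa,\kappa]$, and let $M$ be its inverse. Then $K=A^TMA$ satisfies $\|K\|_{op}\le\kappa^2$ and $\mathbb E\|K-\mathbb 1\|^2\le Cq\ell^2$. Hence $|Ke_j-e_j|\le\sqrt q\,\ell^3$, except for an expected fraction $C\ell^{-4}$ of indices, which we count as lost.

For $h\ne0$, define the *probe* $v(h)$ by rescaling $Mh$ so that $(v\cdot x)^2$ has average one on a fold of size $\lceil\sqrt n\rceil$. Zero vectors are discarded. By (1), $w=A^Tv$ has norm $1+o(1)$ with probability $1-o(1)$. Call $\min_\pm|w\mp e_j|$ the *error* of the probe at $j$. If $j$ is not lost and a multiple of $h$ is within $\epsilon$ of $Ae_j$, this error is at most $C(\epsilon+\sqrt q\,\ell^3)$.

*Step 1: one probe per index.* Fix a small constant $\epsilon_1$ and a much smaller $\varepsilon$. Apply Proposition 2 with $C_\varepsilon n$ seeds, so that each index is detected with probability at least $1-2\varepsilon$. For each feature, average $F(x)x$ over a fold of size $m$ and form the probe. The average has mean $Ab$ and total variance at most $\kappa n/m$. For small $q$, all but an expected fraction $4\varepsilon$ of the indices therefore receive a probe with error at most $C\varepsilon$.

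To discard the other probes, write $\xi_i=\sqrt{V_i}\,g_i$, with independent standard Gaussians $g_i$ and i.i.d. nonconstant $V_i$. Then
$$\mathbb E|w\cdot\xi|=\sqrt{2/\pi}\ \mathbb E\Big(\sum_iw_i^2V_i\Big)^{1/2}.$$
Suppose that $w$ is a unit vector at distance at least $\epsilon_1/2$ from every $\pm e_j$. Its coordinates split into two groups of squared mass $s$ and $1-s$, both bounded below in terms of $\epsilon_1$. By concavity, the last expectation is at least $\mathbb E\sqrt{sV_1+(1-s)V_2}$. Strict concavity then gives $\mathbb E|w\cdot\xi|\ge\mathbb E|\zeta|+g_*$, where $g_*>0$ depends only on $\epsilon_1$ and $\nu$.

Accept a probe if the average of $|v\cdot x|$ over a fold of size $\lceil\sqrt n\rceil$ is at most $\mathbb E|\zeta|+g_*/2$. Take $C\varepsilon<\min\{g_*/4,\epsilon_1\}$. Apart from an expected $o(n)$ exceptions, probes with error at most $C\varepsilon$ are accepted, and probes with error above $\epsilon_1$ at every index are rejected.

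Among the accepted probes, keep a maximal family with $|v\pm v'|>3\sqrt\kappa\,\epsilon_1$. At most one kept probe has error at most $\epsilon_1$ at a given index. For small $\epsilon_1$, each kept probe excludes accurate probes of at most one index. We thus keep one probe with error at most $\epsilon_1$ for all but an expected fraction $5\varepsilon$ of the indices, together with an expected $o(n)$ other probes.

*Step 2: refinement.* Put $\varphi(y)=(Jy-\psi(y))/(J-1)$. This function is odd, $\varphi'$ is bounded and Lipschitz, $\mathbb E\varphi'(\zeta)=0$, and $\mathbb E[\zeta\varphi(\zeta)]=1$. On a fold of size $m'$, let $h(v)$ and $h_j^*$ be the averages of $\chi\varphi(v\cdot x)x$ and $\chi\varphi(\xi_j)x$.

Up to a sign, write $w=e_j+y$ with $|y|\le\epsilon\le1$. Since $|w|=1+o(1)$, we have $|y_j|\le\epsilon^2+o(1)$. Moreover,
$$\varphi(w\cdot\xi)-\varphi(\xi_j)=\varphi'(\xi_j)\,y\cdot\xi+O(|y\cdot\xi|^{1+\delta}).$$
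Multiply by $u\cdot\xi$, for a unit vector $u$, and take expectations. The first term gives $y_ju_j\mathbb E[\varphi'(\zeta)\zeta^2]$. The remainder gives $O(\epsilon^{1+\delta})$, because $2+\delta<\nu$. The factor $\chi$ changes the means by $o(1)$ and ensures $|x|^2\le2\kappa n$. Writing $\mathrm{Var}$ for total variance, we obtain
$$\begin{aligned}|\mathbb E(h(v)-h_j^*)|&\le C\epsilon^{1+\delta}+o(1),&\mathrm{Var}(h(v)-h_j^*)&\le C\epsilon^2n/m',\\ |\mathbb Eh_j^*-Ae_j|&=o(1),&\mathrm{Var}(h_j^*)&\le Cn/m'.\end{aligned} \tag{7}$$

Replace each probe $v$ by $v(h(v))$. Do this $\lceil\ell\rceil$ times, with new folds of size $m$. For small $\epsilon_1$, (7) shows that one round turns an error $\epsilon\le\epsilon_1$ into at most $\epsilon/2+C\sqrt q\,\ell^3$, except with probability $C\ell^{-4}$. As $2^{-\ell}\le\sqrt q$, the final errors are at most $C\sqrt q\,\ell^3$, except for an expected fraction $C(\varepsilon+\ell^{-3})$ of the indices.

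*Step 3: the estimator.* There remain $t'\ge t(1-C/\ell-C_\varepsilon q)$ observations. On them, compute the truncated covariance $\tilde E$ and the matrix $H$ with columns $h(v)$. For a large constant $L_*$, put $s=L_*\sqrt q$ and
$$U=\frac{J-1}{J+1}(\tilde E-HH^T),\qquad g(y)=\frac y{1+y^2/s^2},\qquad\Xi=\tilde E+g(U).$$
Let $H^*=A+R$ be the matrix with columns $h_1^*,\dots,h_n^*$, computed on the same observations, and put
$$U^*=\frac{J-1}{J+1}(\tilde E-\Sigma-RA^T-AR^T).$$
With $\psi$ applied entrywise, $\tilde E+U^*-\Sigma$ is the average of $t'$ independent copies of
$$\frac{\chi\,A(\xi\psi(\xi)^T+\psi(\xi)\xi^T)A^T-2\Sigma}{J+1}.$$
This matrix has mean $o(1)$ in operator norm. The squared Frobenius norm of the first term in the numerator is
$$2\chi\big(|A\xi|^2|A\psi(\xi)|^2+(A\xi\cdot A\psi(\xi))^2\big).$$
After division by $n^2$, it is bounded and equals $2(J+1)\tau(\Sigma)^2+o(1)$ in probability. Therefore
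$$\mathbb E\|\tilde E+U^*-\Sigma\|^2=r_\nu\,\frac n{t'}\,\tau(\Sigma)^2+o(1). \tag{8}$$

It remains to compare $g(U)$ with $U^*$. Lemma 3 applies to $U^*-\mathbb EU^*$ with both parameters at most $Cq$, and gives $\mathbb E\,\tau(U^{*4})\le Cq^2$. Since $|g(y)-y|\le y^2/s$,
$$\mathbb E\|g(U^*)-U^*\|^2\le Cq/L_*^2. \tag{9}$$

Next, $U^*-U=\frac{J-1}{J+1}(HH^T-H^*H^{*T}+RR^T)$. The exceptional indices and probes contribute a matrix of expected rank at most $C(\varepsilon+\ell^{-3})n$. By (7), the other columns and $RR^T$ contribute a matrix of expected trace norm at most $Cnq^{(1+\delta)/2}\ell^6$.

We have $g(U)=\frac{s^2}2[(U+is)^{-1}+(U-is)^{-1}]$ and $|g|\le s/2$. By the resolvent identity, applying $g$ at most doubles the rank of a difference and does not increase its trace norm. Hence
$$\mathbb E\|g(U)-g(U^*)\|^2\le Cq\big(L_*^2(\varepsilon+\ell^{-3})+L_*q^{\delta/2}\ell^6\big). \tag{10}$$
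Choose $L_*$ large, then $\varepsilon$ small, then $q_0$ small. The estimates (8)–(10) prove (a).

*Proof of (b).* Fix a small $\theta>0$ and take $A=\mathbb 1+S$, with $S$ symmetric. Give $S$ a prior density proportional to
$$\vartheta(\|S\|_{op})^2\exp(-L_\theta\,n\,\mathrm{Tr}S^2).$$
Here $0\le\vartheta\le1$ is smooth, equals $1$ on $[0,\theta/2]$, and vanishes beyond $\theta$. The constant $L_\theta$ is large enough that the Gaussian factor gives probability at least $1/2$ to $\|S\|_{op}\le\theta/2$. Then (H2) holds on the support, and the prior Fisher information in each entry $S_{ij}$, $i<j$, is at most $C_\theta n$.

The score of one observation for $S_{ij}$ is $\psi(\xi)^TB\xi-\mathrm{Tr}B$, with $B=A^{-1}(e_ie_j^T+e_je_i^T)$. This expression is linear in $B$, with $L^2$ norm at most $C\|B\|_F$. Its variance at $A=\mathbb 1$ is $2(J+1)$. The Fisher information of one observation is therefore at most $2(J+1)(1+C\theta)$.

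Also, $\partial\Sigma_{ij}/\partial S_{ij}=A_{ii}+A_{jj}\ge2(1-\theta)$. The van Trees inequality [22] bounds the Bayes error below by the squared mean derivative divided by the total information:
$$\mathbb E(\Xi_{ij}-\Sigma_{ij})^2\ge\frac{4(1-\theta)^2}{2(J+1)(1+C\theta)t+C_\theta n}.$$
Sum over $i\ne j$, divide by $n$, and use $\tau(\Sigma)\le(1+\theta)^2$. Taking $\theta$ and then $q_0$ small proves (b). ∎

**Remark 2.** The sample covariance of Gaussian data has error $q\tau(\Sigma)^2+o(1)$. At $\nu=3$ we have $r_\nu=2/3$, so to first order in $q$ the optimal error is one third smaller. The factor $r_\nu$ tends to zero as $\nu\downarrow2$.

## 5 Conclusion

For independent noise entries with tail index in $(2,4)$, and a well-conditioned population matrix whose spectral variance is bounded below, the oracle estimator is asymptotically suboptimal at every ratio $q\in(0,\infty)$. This remains true if one restricts attention to polynomial-time rotation-equivariant estimators. Repeated holdout splits recover information from the large noise entries, and a double commutator turns it into a correction orthogonal to the holdout estimator. For Student entries, the optimal error is determined to first order as $q\to0$.

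The gain $\Delta$ in Theorem 1 is small and has not been optimized, and the optimal error at fixed $q$ remains open. The proof stops at $\nu=4$, and we do not prove a converse for lighter tails. It also relies on the independence of the entries, so it does not apply to the rotationally invariant noise of [9].

## References

[1] O. Ledoit and S. Péché. Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields* 151 (2011), 233–264.

[2] O. Ledoit and M. Wolf. Analytical nonlinear shrinkage of large-dimensional covariance matrices. *Ann. Statist.* 48 (2020), 3043–3065.

[3] J. Bun, J.-P. Bouchaud and M. Potters. Cleaning large correlation matrices: tools from random matrix theory. *Phys. Rep.* 666 (2017), 1–109.

[4] Z. Lin and G. Pan. Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators. arXiv:2404.18173.

[5] T. Bodnar, A. Derumigny and N. Parolya. Higher-order nonlinear shrinkage estimation of large-dimensional covariance and precision matrices. arXiv:2612.04254.

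[6] M. Potters and J.-P. Bouchaud. *A First Course in Random Matrix Theory*. Cambridge University Press, 2020.

[7] C. Lam. Nonparametric eigenvalue-regularized precision or covariance matrix estimator. *Ann. Statist.* 44 (2016), 928–953.

[8] L. Lamrani, C. Bongiorno and M. Potters. Optimal data splitting for holdout cross-validation in large covariance matrix estimation. arXiv:2503.15186.

[9] L. Lamrani, B. Collins and J.-P. Bouchaud. Holdout cross-validation for large non-Gaussian covariance matrix estimation using Weingarten calculus. arXiv:2509.13923.

[10] P. Gopikrishnan, M. Meyer, L. Amaral and H. E. Stanley. Inverse cubic law for the distribution of stock price variations. *Eur. Phys. J. B* 3 (1998), 139–140.

[11] R. Couillet and M. McKay. Large dimensional analysis and optimization of robust shrinkage covariance matrix estimators. arXiv:1401.4083.

[12] S. Hediger, J. Näf and M. Wolf. R-NL: covariance matrix estimation for elliptical distributions based on nonlinear shrinkage. arXiv:2210.14854.

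[13] A. Auddy and M. Yuan. Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.

[14] J. Anderson, N. Goyal, A. Nandi and L. Rademacher. Heavy-tailed independent component analysis. arXiv:1509.00727.

[15] S. Arora, R. Ge and A. Moitra. New algorithms for learning incoherent and overcomplete dictionaries. *COLT*, 2014.

[16] A. Nemirovsky and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[17] W. Kong and G. Valiant. Spectrum estimation from samples. *Ann. Statist.* 45 (2017), 2218–2247.

[18] A. Hyvärinen. Fast and robust fixed-point algorithms for independent component analysis. *IEEE Trans. Neural Netw.* 10 (1999), 626–634.

[19] A. Chen and P. Bickel. Efficient independent component analysis. *Ann. Statist.* 34 (2006), 2825–2855.

[20] D. Fuk and S. Nagaev. Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* 16 (1971), 643–660.

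[21] Z. Bai and J. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010.

[22] R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1 (1995), 59–79.

## Appendix

### A.1 Proof of Lemma 7

Constants in $O(\cdot)$ may depend on $q$ and on the bound on the entries of $z$. Put $\langle B\rangle=\mathrm{Tr}(B)/t_{in}$. Given $\mathcal F$, the $N^2$ pairs $(k,l)\in I_1\times I_2$ contribute equally to the expectation of $\gamma_i^\circ$. Fix one pair, and set
$$W=\frac1{t_{in}}\sum_{k'\ne k,l}z_{k'}z_{k'}^T,\qquad W_+=W+\frac{z_kz_k^T+z_lz_l^T}{t_{in}} .$$
Then $t_{in}Q(Y^\circ)_{kl}$ is a linear combination of the expressions $z_k^TB_1W_+B_2W_+B_3z_l$, with coefficients $1,1,-2$ for
$$(B_1,B_2,B_3)=(\Omega,\Omega,\Omega^2),\quad(\Omega^2,\Omega,\Omega),\quad(\Omega,\Omega^2,\Omega). \tag{11}$$

Expanding the two factors $W_+$ gives nine terms. One of them is
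$$t_{in}^{-2}(z_k^TB_1z_l)(z_l^TB_2z_k)(z_k^TB_3z_l),$$
which is $O(n^{-1/2})$ in $L^2$. Each of the other eight has the form $g(z_k)g'(z_l)\,z_k^TBz_l$. Here $B$ depends only on $W$, and $g,g'$ are products of at most two quadratic forms, each divided by $t_{in}$.

Condition on $W$ and $\mathcal F$. Let $\bar g$ be obtained from $g$ by replacing each quadratic form by its trace. Quadratic forms in bounded independent variables satisfy $\|z^TB'z-\mathrm{Tr}B'\|_{L^r}=O_r(\|B'\|_F)$ [21]. Writing $\phi_i=(\Pi F(x))_i$, Hölder's inequality gives
$$\big|\mathbb E[\phi_i\,g(z)z]-\bar g\,\tilde b_i\big|\le\|\phi_i\|_{L^2}\,\|g-\bar g\|_{L^4}\sup_{|u|=1}\|u\cdot z\|_{L^4}=O(n^{-1/2})(1+\|W\|_{op})\|\phi_i\|_{L^2}.$$
We have $\sum_i\|\phi_i\|_{L^2}^2\le N$, and $\|W\|_{op}$ has bounded moments. Summed over $i$, all the errors thus have expectation $O(\sqrt n)$.

The main terms add up to $\tilde b_i^T\hat P\,\tilde b_i$, where $\hat P$ is the combination (11) of the matrices
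$$\begin{aligned}&B_1WB_2WB_3+\langle B_1\rangle B_2WB_3+\langle B_3\rangle B_1WB_2+\langle B_1\rangle\langle B_3\rangle B_2\\&\quad+\big(\langle B_1WB_2\rangle+\langle B_1\rangle\langle B_2\rangle\big)B_3+\big(\langle B_2WB_3\rangle+\langle B_2\rangle\langle B_3\rangle\big)B_1 .\end{aligned} \tag{12}$$
Take $\bar P=\mathbb E[\hat P\mid\mathcal F]$. The bound on its norm follows because $\|W\|_{op}\to(1+\sqrt q)^2$ in every $L^r$.

In operator norm, $\mathbb EW=\mathbb 1+O(1/n)$ and $\mathbb E[WB_2W]=B_2+\langle B_2\rangle\mathbb 1+O(1/n)$. Up to $O(1/n)$, the expectation of (12) is therefore a symmetric function of the three commuting matrices, minus $\langle B_1B_3\rangle B_2$. The symmetric part cancels in (11), leaving
$$\mathbb E\hat P=2\langle\Omega^2\rangle\Omega^2-2\langle\Omega^3\rangle\Omega+O(1/n)=P+o(1).$$
Finally, resampling one observation changes $\hat P_{jj}$ by $O(1/n)$ in $L^2$. The Efron–Stein inequality gives $\mathrm{Var}(\hat P_{jj})=O(1/n)$ uniformly in $j$, and Jensen's inequality transfers this to $\bar P_{jj}$. ∎

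### A.2 Proof of Proposition 1

Put $\Xi^O_{in}=\Xi^O(E_{in},\Sigma)$. The eigenvalues of $\Xi^H$ and $\Xi^O_{in}$ lie in $[0,\kappa]$, so (1) gives $\mathbb E\|\Xi^H-\Xi^O_{in}\|^2\to0$. By Pythagoras' theorem, it remains to prove
$$\mathbb E\|\Xi^O\|^2\le\mathbb E\|\Xi^O_{in}\|^2+o(1). \tag{13}$$

*Reduction to a compact part of the spectrum.* The function $(u,v)\mapsto u^2/v$ is Lipschitz on the cone $0\le u\le\kappa v$. The kernel of $E$ lies in that of $E_{in}$, with codimension at most $t_{out}$. Hence the contributions of the two kernels to (13) differ by $o(1)$.

The Marchenko–Pastur theorem for i.i.d. entries of finite variance [21] and (H2) show that the expected fraction of nonzero eigenvalues of $E$ outside $[s,1/s]$ is asymptotically small when $s$ is small. It therefore suffices to bound $\tau(\vartheta(E)(\Xi^O)^2)$ by the contribution of the nonzero spectrum of $E_{in}$, for smooth $0\le\vartheta\le1$ with compact support in $(0,\infty)$.

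*A resolvent bound.* Fix $\eta>0$. Put $G=(E-y-i\eta)^{-1}$, and let $p_y(E)=\pi^{-1}\mathrm{Im}\,G=(\eta/\pi)GG^*$ be the Poisson kernel. We have
$$\tau(\Sigma G^*\Sigma G)=2\tau\big((\Sigma\,\mathrm{Im}\,G)^2\big)+\mathrm{Re}\,\tau(\Sigma G\Sigma G).$$
The integral of the last term against $\vartheta(y)$ is bounded uniformly in $\eta$. Indeed, in the eigenbasis of $E$, its kernel is a divided difference of the Cauchy transform of the smooth function $\vartheta$.

The first term is at least $2\tau((\Xi^O)^2(\mathrm{Im}\,G)^2)$, since its eigenbasis expansion has nonnegative terms. Moreover, $(2\eta/\pi)\int\vartheta(y)(\mathrm{Im}\,G)^2dy=\vartheta(E)+O(\eta)$. Hence
$$\tau(\vartheta(E)(\Xi^O)^2)\le\frac\eta\pi\int\vartheta(y)\,\tau(\Sigma G^*\Sigma G)\,dy+O(\eta). \tag{14}$$

*Leaving out one observation.* We use the classical argument of [1, 21]. If $G_k$ is the resolvent without $x_k$, then $Gx_k=G_kx_k/(1+x_k^TG_kx_k/t)$. The inverse of the denominator has modulus at most $|y+i\eta|/\eta$. By Lemma 1(ii), quadratic forms in $x_k$ may be replaced by traces. Replacing $G_k$ by $G$ changes the normalized traces by $O_\eta(1/n)$. Thus, for $B\in\{\mathbb 1,\Sigma\}$,
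$$|1+q\tau(\Sigma G)|^2\,\tau(BEGG^*)=\tau(\Sigma G^*BG)+o(1)$$
in $L^1$, uniformly for $y$ in the support of $\vartheta$.

Define the following numbers in $[0,\kappa]$, with $a_1=0$ if $E=0$:
$$a_0=\frac{\tau(\Sigma\,p_y(E))}{\tau(p_y(E))},\qquad a_1=\frac{\tau(\Sigma E\,p_y(E))}{\tau(E\,p_y(E))}.$$
The two identities above give $(\eta/\pi)\tau(\Sigma G^*\Sigma G)=a_1a_0\,\tau(p_y(E))+o(1)$. Also,
$$y\,\tau(p_y(E))\,(a_1-a_0)=\tau\big((\Sigma-a_1)(E-y)\,p_y(E)\big).$$
The absolute value of the right side has integral $O(\eta\log(1/\eta))$ over the support of $\vartheta$. So (14) becomes
$$\mathbb E\,\tau(\vartheta(E)(\Xi^O)^2)\le\mathbb E\int\vartheta(y)\frac{\tau(\Sigma\,p_y(E))^2}{\tau(p_y(E))}\,dy+O(\eta\log(1/\eta))+o(1).$$

*Passing to the train set.* The matrix $E-(t_{in}/t)E_{in}$ has rank $o(n)$, and $t_{in}/t\to1$. We may therefore replace $E$ by $E_{in}$ on the right, at a cost $o(1)$. By the Cauchy–Schwarz inequality,
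$$\frac{\tau(\Sigma\,p_y(E_{in}))^2}{\tau(p_y(E_{in}))}\le\tau\big((\Xi^O_{in})^2p_y(E_{in})\big).$$
Finally, $\int\vartheta(y)p_y(\lambda)\,dy$ is at most $1$ for every $\lambda$, and is $O(\eta)$ at $\lambda=0$. Letting $n\to\infty$ and then $\eta\to0$ gives the required bound, and (13) follows. ∎
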